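# Optimal Dimension-Free Sampling for Regularized Nonlinear Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many weighted samples are needed to approximate a ridge-regularized objective to relative error $1\pm\varepsilon$ when the losses are arbitrary smooth non-negative functions of the parameters. Neither a linear model nor convexity is assumed. Let $H$ and $L$ be the averages over the data of bounds on the operator norm and the trace of the Hessians. With regularizer $\|x\|_2^2/k$, an importance sample of size $O(\varepsilon^{-2}k(L+H\log kH))$ suffices in every dimension, over an exponentially wide range of objective values. Both terms are necessary for every weighted subset, and no Schatten $p$-norm with $p>1$ can replace the trace.

For the logistic or sigmoid loss of a nonlinear score, the logarithm disappears and the guarantee holds everywhere. This gives $\Theta(k/\varepsilon^2)$ for softmax regression and conditional random fields, with no dependence on the number of labels. We also treat all smooth losses under squared $\ell_1$ and entropic regularization. The upper bounds follow from one information-theoretic inequality for Rademacher processes.

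## 1 Introduction

A basic question about a learning problem is how many examples determine its objective. Let $\mathcal P$ be a distribution over data points $a$, each carrying a loss $f_a\colon\mathbb R^d\to[0,\infty)$. For a regularizer $\mathcal R$ and a parameter $k$, put
$$f_0(x)=\int f_a(x)\,d\mathcal P(a),\qquad f(x)=f_0(x)+\mathcal R(x)/k .$$
We look for few points $a_1,\dots,a_m$ and weights $w_i$ such that $\hat f_0=\frac1m\sum_i w_if_{a_i}$ satisfies
$$|f_0(x)-\hat f_0(x)|\le\varepsilon f(x)\tag{1}$$
simultaneously for all $x$ of interest, with $m$ independent of $d$.

**Classic related work.** For least squares with unit-norm data and $\mathcal R=\|\cdot\|_2^2$, Rudelson's inequality [22] gives $m\approx k\log k/\varepsilon^2$. Deterministic selection removes the logarithm [5, 11]. Srebro, Sridharan and Tewari [23] proved multiplicative deviation bounds for smooth scalar losses of a predictor with known Rademacher complexity, at the price of three logarithms. For general functions of $x$, Feldman [12] showed that uniform convergence needs $\Omega(d)$ samples, even if the functions are smooth and convex.

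**Contemporary related work.** Alishahi and Phillips [2] obtained (1) without dependence on $d$ for linear classifiers, $f_a(x)=g(\langle a,x\rangle)$. Alishahi, Munteanu, Omlor and Phillips [1], whose paper is our starting point, found the right power of $k$ for the standard losses. Under ridge regularization and the condition $|g'|\le g$, their bound grows like $k\log^3k\log\log k$. Their lower bound for logistic loss grows like $k/\log k$. The analysis covers the linear forms $\langle a_i,x\rangle$ and so is tied to linear models.

The multi-class and structured bounds of [15, 17, 21] retain logarithms of the number of labels. For sequence labels, these are polynomial in the sequence length. Zhang, Li and Ju [26] gave a PAC-Bayes bound involving the trace of the Hessian, with a remainder that depends on $d$. Rajmohan and Roosta [20] extend norm and leverage scores to nonlinear maps by a different route.

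**This paper removes the linear model and finds the exact order of the sample size.** What permits dimension-free sampling is a bound on the Laplacian of the loss. For a linear classifier the Laplacian is $g''\|a\|_2^2$, which explains why squared norm sampling works in [1]. We show that sampling by the Laplacian and the smoothness constant is optimal among all ways of choosing a weighted subset.

**Further related work.** Our proof uses several known ideas.

- Gaussian perturbation of the parameter comes from PAC-Bayes theory [16], and its $\ell_1$ counterpart is Maurey's sampling [19].
- Chaining with information measures appears in [3, 4]. Posterior resampling appears in recent proofs of the majorizing measure theorem [18, 25].
- Sorting the samples by a coarse estimate of their loss follows Bourgain [8] and Haviv and Regev [14]. Burstein, Iosevich and Krause [10] recently removed the last excess logarithm from those restricted isometry bounds, by an entropy argument for quadratic losses.
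- Our two telescoping sums are modeled on Talagrand's ellipsoid theorem [24] and on the converse for the Gaussian broadcast channel [6].

## 2 Sampling, algorithms, and applications

**Sampling distribution.** We draw $a_1,\dots,a_m$ independently from $d\mathcal Q=q\,d\mathcal P$, where $q>0$, and use weights $w(a)=1/q(a)$. The sampler is *adapted* to a score $s\ge0$ if
$$w(a)s(a)\le3\int s\,d\mathcal P\quad\text{almost surely}.$$
The average of up to three normalized scores is adapted to each of them. For finite data, computing $q$ takes one pass over the scores.

**PAC learning with relative error.** If the scores, including $f_a(0)$, do not depend on $a$, then $q\equiv1$ is adapted. The theorems then apply to an ordinary i.i.d. sample from an unknown $\mathcal P$.

**Softmax models.** Let a data point $a$ have any finite set of labels $y$, with feature vectors $\|\phi_a(y)\|_2\le B(a)$. Suppose a nonempty proper subset of the labels is correct. Define
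$$v_a(x)=\ln\sum_{y\text{ correct}}e^{\langle\phi_a(y),x\rangle}-\ln\sum_{y\text{ wrong}}e^{\langle\phi_a(y),x\rangle}.$$
The cross-entropy is $\ln(1+e^{-v_a})$, and the probability of a wrong label is $1/(1+e^{v_a})$. This covers multinomial logistic regression and conditional random fields, with or without latent variables.

The gradient of $v_a$ is a difference of two means of $\phi_a$, and its Laplacian is a difference of two total variances. Hence $\|\nabla v_a\|_2^2$ and $|\Delta v_a|$ are at most $4B(a)^2$, and Theorem 3.2 applies.

**Networks and ensembles.** Theorem 3.2 also covers $v_a(x)=\sum_r c_r\psi(\langle a,x_r\rangle)$ of any width, with fixed outer weights $\|c\|_1\le1$ and $|\psi'|,|\psi''|\le1$. The score is $\|a\|_2^2$. Theorem 3.3 needs smoothness only on a bounded set. It applies to smooth networks with all layers trained, and to mixtures of arbitrarily many predictors.

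## 3 Our results

Throughout, $0<\varepsilon,\delta\le1/2$, and $C,c$ denote absolute constants. Losses have locally Lipschitz gradients, and bounds on second derivatives hold almost everywhere. The table omits the factor $\varepsilon^{-2}$.

| Losses | $\mathcal R$ | Upper bound | Lower bound |
|---|---|---|---|
| smooth, bounded Laplacian | $\lVert x\rVert_2^2$ | $k(L+H\log kH)$ | matching, for all weighted subsets |
| logistic or sigmoid of a nonlinear score | $\lVert x\rVert_2^2$ | $kS$ | matching, for all weighted subsets |
| Hessian bounded in Schatten $p>1$ | $\lVert x\rVert_2^2$ | none | half of the data |
| $\ell_1$-smooth | $\lVert x\rVert_1^2$ | $kH\log(kH)\log d$ | see [7] |
| $\ell_1$-smooth on the simplex | entropy | $kH\log kH$ | not claimed |

### 3.1 Upper bounds

**General smooth losses.** Assume that for all $x\in\mathbb R^d$,
$$\|\nabla f_a(x)\|_2^2\le2h(a)f_a(x),\qquad|\Delta f_a(x)|\le\ell(a),\tag{2}$$
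and put $H=\int h\,d\mathcal P$ and $L=\int\ell\,d\mathcal P$. The first condition holds for every non-negative function whose Hessian has operator norm at most $h(a)$. A *window* is a set $\{x:\alpha_0\le f(x)\le\Lambda\alpha_0\}$ with fixed $\alpha_0>0$ and $\Lambda\ge3$.

**Theorem 3.1.** *Let $\mathcal R=\|\cdot\|_2^2$, assume (2), and let $kH\ge2$. Let the sampler be adapted to $h(a)$, $\ell(a)$ and $f_a(0)$. If*
$$m\ge C\varepsilon^{-2}k\Big(L+H\ln\frac{kH\ln\Lambda}{\delta}\Big),$$
*then with probability at least $1-\delta$, (1) holds on the whole window.*

A window with $\Lambda=e^{kH}$ costs only a constant factor. If the losses are homogeneous of degree two, one window gives (1) for all $x$.

For optimization with $f(0)>0$, take $\alpha_0=f(0)/(kH)$ and $\Lambda=4(kH)^2$. A minimizer of the sampled objective has $\|x\|_2^2\le2kf(0)$, so it lies in this window by Lemma A.1, as does a minimizer of $f$. It is therefore optimal for $f$ up to the factor $(1+\varepsilon)/(1-\varepsilon)$.

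**Classification losses.** The bounded derivative property of [1] is thus not needed for near-linear size. It does remove the logarithm and the window.

**Theorem 3.2.** *Let $\mathcal R=\|\cdot\|_2^2$ and $f_a=g\circ v_a$, where $g>0$ and $v_a$ are $C^2$ functions with*
$$|g'|\le\min\{1,g\},\qquad|g''|\le1,\qquad\|\nabla v_a\|_2^2\le s(a),\qquad|\Delta v_a|\le s(a).$$
*Put $S=\int s\,d\mathcal P$ and let $kS\ge2$. Let the sampler be adapted to $s(a)$ and $f_a(0)$. If $m\ge C\varepsilon^{-2}kS\ln(1/\delta)$, then with probability at least $1-\delta$, (1) holds for all $x\in\mathbb R^d$.*

**Other regularizers.** In the $\ell_1$ geometry no trace condition is needed. Assume
$$\|\nabla f_a(x)\|_\infty^2\le2h(a)f_a(x),\qquad\|\nabla f_a(x)-\nabla f_a(y)\|_\infty\le h(a)\|x-y\|_1 .\tag{3}$$

**Theorem 3.3.** *Let $kH\ge2$. Each of the following holds with probability at least $1-\delta$.*

1. *Let $\mathcal R=\|\cdot\|_1^2$, and assume (3) on the ball $\|x\|_1^2\le2k\Lambda\alpha_0$. A sampler adapted to $h(a)$ and $f_a(0)$ satisfies (1) on the window if*
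$$m\ge C\varepsilon^{-2}kH\Big(\ln(kH)\ln(2d)+\ln\frac{\ln\Lambda}{\delta}\Big).$$
2. *Let $x$ range over the probability simplex, and let $\mathcal R(x)=1+\mathrm{KL}(x\|\pi)$ for a fixed $\pi$. Assume (3) and $f_a\le h(a)$ there. A sampler adapted to $h(a)$ satisfies (1) on the whole simplex if $m\ge C\varepsilon^{-2}kH\ln(kH/\delta)$.*

For $f_a(x)=\langle a,x\rangle^2$ with $a$ isotropic and $\|a\|_\infty\le1$, part 1 gives the restricted isometry property with $O(k\log k\log d)$ rows. That special case is due to [10], where $d$ is improved to $d/k$. By [7], both logarithms are needed for uniform sampling when $k$ is a fixed fractional power of $d$.

### 3.2 Lower bounds

These bounds hold for every subset of the data with arbitrary real weights, however it is chosen. Multiplying all losses by a constant is equivalent to rescaling $k$, so we normalize $H=1$.

**Theorem 3.4.** *There is $\varepsilon_0>0$ such that the following holds for all $\varepsilon\le\varepsilon_0$ and all integers $k\ge\varepsilon^{-4}$ and $L\ge1$. There are finitely many convex losses satisfying (2) with $h\equiv1$ and $\ell\equiv L$, and a window with $\Lambda=3$, on which (1) with $\mathcal R=\|\cdot\|_2^2$ requires $\Omega(\varepsilon^{-2}k(L+\ln k))$ points.*

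The logarithmic term already occurs for the squared hinge loss of a linear model. So the linear-size sparsifiers of [5, 11] do not extend from least squares to smooth convex losses.

**Theorem 3.5.** *Let $\varepsilon\le1/400$, $k\ge1$ and $\mathcal R=\|\cdot\|_2^2$. For the logistic or sigmoid loss of a linear model with unit-norm data, (1) requires $\Omega(k/\varepsilon^2)$ points in the worst case.*

**Impossibility results.** The Schatten $1$-norm of the Hessian controls both quantities in (2). No other Schatten norm gives a dimension-free bound.

**Theorem 3.6.** *Let $p>1$, $k\ge8p/(p-1)$, $\varepsilon<1/2$ and $\mathcal R=\|\cdot\|_2^2$. For every $n$ there are $n$ convex losses, with Hessians of Schatten $p$-norm at most $1$, for which (1) requires more than $n/2$ points.*

## 4 Technical overview

### 4.1 Upper bounds

On the set $\{f\le2\alpha\}$, one reweighted loss $\varphi_i$ can be as large as $kH\alpha$, although the average is at most $2\alpha$. An argument that uses only the maximum gives a size quadratic in $k$. We must treat each sample at the scale of its own loss. There are about $\log k$ scales, and treating them separately loses logarithms.

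After symmetrization, an adversary sees random signs $\sigma$ and chooses $X$ to make $\sum_i\sigma_i\varphi_i(X)$ large. We observe $X$ through $2^j$ independent noisy copies. A bounded Laplacian means that each loss can be recovered from such observations, with corrections that decay geometrically in $j$. The adversary's gain is then limited by the information $I_j$ that the copies carry about $\sigma$. For this information, $2^{-j}I_j$ is bounded independently of $d$.

Two steps avoid paying this bound at every scale.

First, we estimate the scale of each loss from a *replica*: add noise to $X$, resample $X$ from its posterior, and add noise again. The replica is almost as accurate as the observation. Its information is at most $2I_j-I_{j+1}$, which telescopes against the weights $2^{-j}$.

Second, once the scales are known, we reveal the signs in order from large losses to small ones. Information spent on one group is no longer available for the next, and this gives a second telescoping sum.

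One cost remains. Noise can make a small loss look large, an effect we call *leak*. Suppressing it produces the term $H\log kH$. When $|g'|\le g$, the leak is already at most the loss itself, and the logarithm disappears.

### 4.2 Lower bounds

Arrange the data in $k$ columns of length $n$. Suppose a subset omits a quarter of a column. Then its weights are off by $\varepsilon n$ on a random set of rows with probability $e^{-O(\varepsilon^2n)}$.

It remains to let the queries find such a rare event. With trace $L$, one query can choose among $e^{\Omega(L)}$ sets of rows. With a squared hinge, it can choose the worst among $k$ columns. These allow $n\approx L/\varepsilon^2$ and $n\approx\ln k/\varepsilon^2$, respectively.

## A Preliminaries

### A.1 Setting

Write $\varphi_a=w(a)f_a$. Then $\mathbb E_{a\sim\mathcal Q}\varphi_a=f_0$ and $\hat f_0=\frac1m\sum_i\varphi_{a_i}$. For an adapted sampler, $\varphi_a$ satisfies (2) or (3) with $h(a),\ell(a)$ replaced by $3H,3L$. If the sampler is adapted to $f_a(0)$, then also $\varphi_a(0)\le3f(0)$.

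We call $T_\alpha=\{x:f(x)\le2\alpha\}$ a *slice*. An error of at most $\varepsilon\alpha$ on $T_\alpha$ gives (1) wherever $\alpha\le f(x)\le2\alpha$. Empty slices are ignored.

**Lemma A.1.** *In Theorems 3.1 and 3.3(1), with the respective norm and domain,*
$$f_a(x)\le2f_a(y)+h(a)\|x-y\|^2\qquad\text{and}\qquad f(0)\le kHf(x).$$
*On $T_\alpha$ we have $\|x\|^2\le2k\alpha$ and $\varphi_a(x)\le18kH\alpha$.*

*Proof.* The gradient condition makes $\sqrt{f_a+\eta}$ Lipschitz with constant $\sqrt{h(a)/2}$ for every $\eta>0$. The same then holds for $\sqrt{f_a}$, which gives the first inequality. Integrating it yields $f(0)\le2f_0(x)+H\|x\|^2\le kHf(x)$. The norm bound on $T_\alpha$ follows from $f\ge\mathcal R/k$. Finally, $\varphi_a(x)\le6f(0)+3H\|x\|^2\le18kH\alpha$ there. ∎

### A.2 Information

We write $\operatorname{Ent}$ for Shannon entropy and $I$ for mutual information, in nats. Besides the chain rule and data processing, we use three standard facts.

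- **(I1)** If $Y,Y'$ are conditionally independent given $X$, then $I(X;Y,Y')=I(X;Y)+I(X;Y')-I(Y;Y')$. In particular, information is subadditive over such observations. The same holds under further conditioning.
- **(I2)** If the law of $Z$ given $X=x$ has divergence at most $\beta$ from a fixed measure for every $x$, then $I(X;Z)\le\beta$.
- **(I3)** A random sign with mean $M$ has entropy at most $\ln2-M^2/2$.

## B A Rademacher bound for stable functions

### B.1 Encodings and stability

An *encoding* of $T\subseteq\mathbb R^d$ assigns to each $x\in T$ the law of a random vector, called an *atom* of $x$. It has *capacity* $\beta$ if all these laws have Kullback–Leibler divergence at most $\beta$ from one probability measure. Let $Y_j$ be a tuple of $2^j$ independent atoms and $\bar Y_j$ their mean. The symbols $\mathbb E_x$ and $\Pr_x$ refer to atoms of $x$.

**Definition B.1.** Let $\Gamma>0$ and $\gamma_j=2^{-j}\Gamma$. Let $\varphi\ge0$ be defined on a convex set containing $T$ and all atoms. It is *$\Gamma$-stable* if the following hold for all $x\in T$.

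- **(S1)** $\varphi(x)\le\Gamma$.
- **(S2)** $\mathbb E_x\big|\sqrt{\varphi(\bar Y_j)}-\sqrt{\varphi(x)}\big|^8\le\gamma_j^4$ for all $j\ge0$.
- **(S3)** $\mathbb E_x\varphi(\bar Y_j)-\mathbb E_x\varphi(\bar Y_{j-1})=\mathbb E_xr_j(Y_j)$ for all $j\ge1$, where the function $r_j$ does not depend on $x$ and $|r_j|\le\gamma_j$.

Its *leak* is
$$\lambda(x)=\sum_{j\ge0:\ \gamma_j\ge4\varphi(x)}\gamma_j\,\Pr\nolimits_x\big(\varphi(\bar Y_j)\ge\gamma_j\big)^{1/2}.$$

**Theorem B.2.** *Let $\varphi_1,\dots,\varphi_m$ be $\Gamma$-stable for an encoding of capacity $\beta$, with leaks $\lambda_1,\dots,\lambda_m$. For uniform $\sigma\in\{-1,1\}^m$,*
$$\mathbb E\sup_{x\in T}\sum_i\sigma_i\varphi_i(x)\le C\Big(\beta\,\Gamma\,\sup_{x\in T}\sum_i\big(\varphi_i(x)+\lambda_i(x)\big)\Big)^{1/2}.$$

For the proof, fix any map $\sigma\mapsto X=X(\sigma)\in T$. It suffices to bound $\mathbb E\sum_i\sigma_i\varphi_i(X)$. From now on $Y_j$ consists of fresh atoms of $X$, and $I_j=I(X;Y_j)$. These quantities are finite because $X$ takes finitely many values.

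### B.2 Replicas

Construct $W_j$ in three steps:

1. Draw a tuple $Y$ of $2^j$ atoms of $X$.
2. Draw $X'$ from the conditional law of $X$ given $Y$.
3. Let $W_j$ be a tuple of $2^j$ fresh atoms of $X'$.

Do this independently for each $j$, given $\sigma$. Write $W_{\le j}=(W_0,\dots,W_j)$, and let $\bar W_j$ be the mean of $W_j$.

**Lemma B.3.** *The tuples $W_j$ and $Y_j$ have the same unconditional law. For every function $\chi$,*
$$\mathbb E\big(\chi(X)-\chi(\bar W_j)\big)^4\le81\,\mathbb E\big(\chi(X)-\chi(\bar Y_j)\big)^4 .$$
*Moreover, $\sum_{j\ge0}2^{-j}I(\sigma;W_{\le j})\le4\beta$.*

*Proof.* Each of the pairs $(X,Y)$, $(X',Y)$ and $(X',W_j)$ has the law of $(X,Y_j)$. This gives the first claim. The second follows from the triangle inequality in $L_4$.

Given $X'$, the tuples $Y$ and $W_j$ are independent, and together they are $2^{j+1}$ atoms of $X'$. By data processing along $\sigma\to Y\to W_j$ and by (I1),
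$$I(\sigma;W_j)\le I(Y;W_j)=2I_j-I_{j+1}.$$
The sum $\sum_j2^{-j}(2I_j-I_{j+1})$ telescopes and is at most $2I_0\le2\beta$, by (I2). Finally, (I1) gives $I(\sigma;W_{\le j})\le\sum_{j'\le j}I(\sigma;W_{j'})$. Exchanging the order of summation costs a factor $2$. ∎

### B.3 Revealing the signs scale by scale

**Lemma B.4.** *Let $A_0,\dots,A_J$ be a random partition of $[m]$ in which $A_j$ is a function of $W_{\le j}$. For every integer $\nu\ge0$ and all square-integrable functions $\psi_{ij}$,*
$$\mathbb E\sum_j\sum_{i\in A_j}\sigma_i\,\mathbb E_X\psi_{ij}(Y_{j+\nu})\le\Big(10\cdot2^\nu\beta\;\mathbb E\sum_j2^j\sum_{i\in A_j}\mathbb E_X\big[\psi_{ij}(Y_{j+\nu})^2\big]\Big)^{1/2}.$$

*Proof.* Take the tuples $Y_{j+\nu}$ independent of the replicas, given $\sigma$. Let $G_j=(W_{\le j},\sigma_{A_0},\dots,\sigma_{A_j})$, with $G_{-1}$ trivial, and put
$$M_{ij}=\mathbb E[\sigma_i\mid G_{j-1},W_j,Y_{j+\nu}].$$
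The conditioning determines $A_j$. So the left side of the lemma equals $\mathbb E\sum_j\sum_{i\in A_j}M_{ij}\psi_{ij}(Y_{j+\nu})$. By Cauchy–Schwarz it suffices to show
$$\sum_j2^{-j}\,\mathbb E\sum_{i\in A_j}M_{ij}^2\le10\cdot2^\nu\beta.\tag{4}$$

By (I3) and subadditivity of entropy,
$$\tfrac12\,\mathbb E\sum_{i\in A_j}M_{ij}^2\le\mathbb E|A_j|\ln2-\operatorname{Ent}(\sigma_{A_j}\mid G_{j-1},W_j,Y_{j+\nu})=u_j+u_j',$$
where
$$u_j=\mathbb E|A_j|\ln2-\operatorname{Ent}(\sigma_{A_j}\mid G_{j-1},W_j),\qquad u_j'=I(\sigma_{A_j};Y_{j+\nu}\mid G_{j-1},W_j).$$

*The first term.* Given $W_{\le j}$, reveal the signs in $A_0\cup\dots\cup A_{j-1}$, then those in $A_j$, then the rest. The chain rule gives
$$\operatorname{Ent}(\sigma\mid W_{\le j})\le(m-\mathbb E|A_j|)\ln2+\operatorname{Ent}(\sigma_{A_j}\mid G_{j-1},W_j).$$
Hence $u_j\le I(\sigma;W_{\le j})$. By Lemma B.3, $\sum_j2^{-j}u_j\le4\beta$.

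*The second term.* Since $Y_{j+\nu}$ is independent of $G_j$ given $\sigma$, the chain rule gives
$$u_j'\le I(G_j;Y_{j+\nu}\mid G_{j-1})=I(\sigma;Y_{j+\nu}\mid G_{j-1})-I(\sigma;Y_{j+\nu}\mid G_j).$$
Put $\Phi_j=2^{-j}I(\sigma;Y_{j+\nu}\mid G_{j-1})$. The two halves of $Y_{j+\nu+1}$ are independent given $(\sigma,G_j)$. So (I1) yields $\Phi_{j+1}\le2^{-j}I(\sigma;Y_{j+\nu}\mid G_j)$. Thus $2^{-j}u_j'\le\Phi_j-\Phi_{j+1}$, and
$$\sum_j2^{-j}u_j'\le\Phi_0=I(\sigma;Y_\nu)\le2^\nu\beta .$$

The left side of (4) is therefore at most $2(4+2^\nu)\beta\le10\cdot2^\nu\beta$. ∎

### B.4 Choosing the scales

Fix $J\ge1$. Let $j(i)$ be the least $j<J$ with $\varphi_i(\bar W_j)\ge\gamma_j$, or $J$ if there is none. Put
$$A_j=\{i:j(i)=j\},\qquad\theta_i=\gamma_{j(i)},\qquad F_i=\mathbb E[8\varphi_i(X)+\lambda_i(X)].$$
This partition is admissible in Lemma B.4. The next lemma says that, on average, $\theta_i$ neither overestimates nor underestimates $\varphi_i(X)$ by much.

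**Lemma B.5.** *We have $\mathbb E\theta_i\le F_i+\gamma_J$ and $\mathbb E[\varphi_i(X)^2/\theta_i]\le C(F_i+\gamma_J)$.*

*Proof.* Drop the index $i$. Let $\kappa_j(x)=1$ if $\gamma_j<4\varphi(x)$, and $\kappa_j(x)=\Pr_x(\varphi(\bar Y_j)\ge\gamma_j)^{1/2}$ otherwise. The levels below $4\varphi(x)$ sum to at most $8\varphi(x)$, so
$$\sum_j\gamma_j\,\mathbb E\kappa_j(X)\le F .$$
Since $W_j$ has the law of $Y_j$, we have $\Pr(\varphi(\bar W_j)\ge\gamma_j)\le\mathbb E\kappa_j(X)$. The first claim follows.

Let $\chi_j=(\sqrt\varphi-\sqrt{\gamma_j})_+$. We claim that
$$\mathbb E_x\big(\chi_j(x)-\chi_j(\bar Y_j)\big)^4\le\gamma_j^2\kappa_j(x).\tag{5}$$
If $\gamma_j<4\varphi(x)$, this follows from (S2). Otherwise $\chi_j(x)=0$, and the difference vanishes unless $\varphi(\bar Y_j)\ge\gamma_j$. Then (5) follows from Cauchy–Schwarz and (S2).

If $\theta=\gamma_0$, then $\varphi(X)^2/\theta\le\theta$ by (S1). If $\theta=\gamma_{j+1}$, then $\chi_j(\bar W_j)=0$, and we use $\varphi(X)^2\le8(\chi_j(X)^4+\gamma_j^2)$. In both cases,
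$$\frac{\varphi(X)^2}{\theta}\le32\,\theta+16\sum_j\frac{(\chi_j(X)-\chi_j(\bar W_j))^4}{\gamma_j}.$$
By Lemma B.3 and (5), the last sum has expectation at most $81F$. ∎

*Proof of Theorem B.2.* By (S2), $\mathbb E_x\varphi_i(\bar Y_j)\to\varphi_i(x)$ as $j\to\infty$. So for $i\in A_j$, (S3) gives
$$\varphi_i(X)=\mathbb E_X\varphi_i(\bar Y_j)+\sum_{\nu\ge1}\mathbb E_Xr_{i,j+\nu}(Y_{j+\nu}),$$
and the series converges uniformly. By (S2) and (S3), still for $i\in A_j$,
$$2^j\,\mathbb E_X[\varphi_i(\bar Y_j)^2]\le8\Gamma\Big(\frac{\varphi_i(X)^2}{\theta_i}+\theta_i\Big),\qquad2^jr_{i,j+\nu}^2\le4^{-\nu}\Gamma\theta_i .$$
Apply Lemma B.4 once for each $\nu\ge0$, and then Lemma B.5. This gives
$$\mathbb E\sum_i\sigma_i\varphi_i(X)\le C\sum_{\nu\ge0}2^{-\nu/2}\Big(\beta\Gamma\sum_i(F_i+\gamma_J)\Big)^{1/2}.$$
Let $J\to\infty$, and use $\sum_iF_i\le8\sup_T\sum_i(\varphi_i+\lambda_i)$. ∎

### B.5 Sampling on one slice

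**Proposition B.6.** *Suppose that almost every $\varphi_a$ is $\Gamma$-stable for one encoding of $T_\alpha$ of capacity $\beta$. Suppose also that $\varphi_a\le b$ and $\lambda_a\le\varphi_a+\alpha$ on $T_\alpha$. If $m\ge C\varepsilon^{-2}(\beta\Gamma+b)/\alpha$, then*
$$\Pr\Big(\sup_{T_\alpha}|\hat f_0-f_0|>\varepsilon\alpha\Big)\le\exp(-c\varepsilon^2m\alpha/b).$$

*Proof.* Let $D=\hat f_0-f_0$ and $E=\mathbb E\sup_{T_\alpha}|D|\le b$. On $T_\alpha$, each $\varphi_a(x)$ has variance at most $2\alpha b$. For a fixed $x_0\in T_\alpha$,
$$\sup|D|\le\sup D+\sup(-D)+|D(x_0)|.$$
Symmetrize the two suprema and apply Theorem B.2 conditionally on the sample. We have $\mathbb E\sup\sum_i(\varphi_{a_i}+\lambda_{a_i})\le m(2E+5\alpha)$. So Jensen's inequality gives
$$E\le C\sqrt{\beta\Gamma(E+\alpha)/m}+\sqrt{2\alpha b/m}.$$
The assumption on $m$ now implies $E\le\varepsilon\alpha/2$. Apply Lemma E.1 with variance bound $2\alpha b$ and $y=c\varepsilon^2m\alpha/b$. ∎

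## C Proofs of the upper bounds

High moments control the leak as follows. Suppose that for some $p\ge8$ and all $x\in T$ and $j\ge0$,
$$\Big(\mathbb E_x\big|\sqrt{\varphi(\bar Y_j)}-\sqrt{\varphi(x)}\big|^p\Big)^{1/p}\le\sqrt{\gamma_j}/8.\tag{6}$$
Then (S2) holds. Each event in the definition of the leak requires a deviation of at least $\sqrt{\gamma_j}/2$, so it has probability at most $4^{-p}$. Hence
$$\lambda\le2^{1-p}\,\Gamma.\tag{7}$$

### C.1 Smooth losses with ridge regularization

Let $\xi$ be a standard Gaussian vector, and let $P_t\varphi(x)=\mathbb E\varphi(x+\sqrt t\,\xi)$.

**Lemma C.1.** *Let $\varphi$ satisfy (2) with constants $3H$ and $3L$, and let $\varphi\le b$ on $T_\alpha$. Let $p\ge8$ and $K\ge C(L+pH)$. Encode $x\in T_\alpha$ by the atom $x+\sqrt{b/K}\,\xi$. Then $\varphi$ is $\Gamma$-stable with $\Gamma=b$, (6) holds, and the encoding has a capacity $\beta$ with $\beta\Gamma=Kk\alpha$.*

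*Proof.* The divergence of an atom from the centered Gaussian with the same covariance is $K\|x\|_2^2/(2b)\le Kk\alpha/b$. The mean $\bar Y_j$ has the law of $x+\sqrt t\,\xi$ with $t=\gamma_j/K$.

The function $\varphi$ grows at most quadratically and has a bounded Laplacian. So the heat equation gives
$$|P_t\varphi-\varphi|=\Big|\frac12\int_0^tP_u\Delta\varphi\,du\Big|\le\frac{3Lt}2 .$$
Since $P_t\varphi-P_{2t}\varphi=P_t(\varphi-P_t\varphi)$, condition (S3) holds with $r_j(Y_j)=(\varphi-P_t\varphi)(\bar Y_j)$.

The function $\sqrt\varphi$ is $\sqrt{3H/2}$-Lipschitz. By Gaussian concentration, $U=\sqrt{\varphi(\bar Y_j)}$ satisfies $\|U-\mathbb EU\|_p\le C\sqrt{pHt}$. By Lemma E.2, $\|U-\sqrt{\varphi(x)}\|_p\le C\sqrt{(L+pH)t}$. This gives (6). ∎

*Proof of Theorem 3.1.* Take $b=18kH\alpha$ from Lemma A.1, $p=8+\log_2(kH)$ and $K=C(L+pH)$. By Lemma C.1 and (7), each $\varphi_a$ is $b$-stable with leak at most $\alpha$. Also $(\beta\Gamma+b)/\alpha\le Ck(L+H\ln kH)$.

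By Proposition B.6, a slice fails with probability at most $\exp(-c\varepsilon^2m/(kH))$. Take a union bound over the $\lceil\log_2\Lambda\rceil$ values $\alpha=2^n\alpha_0$ that cover the window. ∎

### C.2 Classification losses

*Proof of Theorem 3.2.* We have $\|\nabla f_a\|_2^2\le s(a)f_a$ and $|\Delta f_a|\le2s(a)$. So (2) holds with $H=S$ and $L=2S$. By Lemma A.1, the values
$$\alpha_n=2^nf(0)/(kS),\qquad n\ge0,$$
cover the whole range of $f$. Fix $a$ and write $\varphi=w\cdot g\circ v$, where $ws\le3S$. Both $g$ and $\ln g$ are $1$-Lipschitz. Hence for all $x,x'$,
$$|v(x')-v(x)|\ge\max\Big\{\frac{\varphi(x')-\varphi(x)}w,\ \ln\frac{\varphi(x')}{\varphi(x)}\Big\}.\tag{8}$$

*The maximum on a slice.* Let $x\in T_{\alpha_n}$. Suppose first that $\varphi(x)\ge6\cdot2^{n/2}f(0)$, so that $\varphi(x)\ge2^{1+n/2}\varphi(0)$. Multiplying the two bounds in (8) gives
$$\frac{\varphi(x)}{2w}\Big(1+\frac n2\Big)\ln2\le|v(x)-v(0)|^2\le2sk\alpha_n .$$
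Otherwise $\varphi(x)\le6\cdot2^{-n/2}kS\alpha_n$. In both cases,
$$\varphi(x)\le b_n:=CkS\alpha_n/(n+1).$$
Apply Lemma C.1 with $b=b_n$, $p=8$ and $K=CS\ge36S$.

*The leak.* Let $\gamma_j\ge4\varphi(x)$. Put $t=\gamma_j/K$ and $z=\gamma_j/w$, so that $ts\le z/12$.

The variable $V=v(\bar Y_j)-v(x)$ has $|\mathbb EV|\le ts/2$, by the heat equation. It is a $\sqrt{ts}$-Lipschitz function of $\xi$. Gaussian concentration therefore gives
$$\mathbb Ee^{8|V|}\le2e^{4ts+32ts}\le2e^{3z}.$$
If $\varphi(\bar Y_j)\ge\gamma_j$, then (8) gives $8|V|\ge3z+4\ln(\gamma_j/\varphi(x))$. By Markov's inequality, this event has probability at most $2(\varphi(x)/\gamma_j)^4$. Thus
$$\lambda(x)\le\sqrt2\sum_{j:\ \gamma_j\ge4\varphi(x)}\frac{\varphi(x)^2}{\gamma_j}\le\varphi(x).$$

*Conclusion.* We have $(\beta\Gamma+b_n)/\alpha_n\le CkS$, so Proposition B.6 applies to every slice. Slice $n$ fails with probability at most $\exp(-c\varepsilon^2m(n+1)/(kS))$. These probabilities sum to at most $\delta$. ∎

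### C.3 Squared $\ell_1$ and entropic regularization

**Lemma C.2.** *Let $\Omega$ be a convex subset of the $\ell_1$ ball of radius $R$ that contains $T$ and all atoms. Suppose that an atom of $x$ has mean $x$, and that $\varphi$ satisfies (3) on $\Omega$ with constant $3H$. If $p\ge8$ and $\Gamma\ge CpHR^2$, then (S3) and (6) hold.*

*Proof.* Let $Y_j=(Z_1,\dots,Z_N)$ with $N=2^j$. Consider a martingale in $\Omega$ with at most $N$ increments, each of $\ell_1$ norm at most $2R/N$. Apply Taylor's formula at each step. The first-order terms have mean zero, so the expectation of $\varphi$ changes in total by at most
$$N\cdot\frac{3H}2\Big(\frac{2R}N\Big)^2=\frac{6HR^2}N.\tag{9}$$

Revealing the atoms one at a time gives such a martingale from $x$ to $\bar Y_j$. Hence $|\mathbb E_x\varphi(\bar Y_j)-\varphi(x)|\le6HR^2/N$. Changing one atom changes $U=\sqrt{\varphi(\bar Y_j)}$ by at most $\sqrt{6H}R/N$. The bounded differences inequality gives $\|U-\mathbb EU\|_p\le C\sqrt{pHR^2/N}$. Lemma E.2 now gives (6).

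For (S3), take independent signs $\eta_1,\dots,\eta_{N/2}$ and set
$$r_j(Y_j)=\varphi(\bar Y_j)-\mathbb E_\eta\,\varphi\Big(\bar Y_j+\frac1N\sum_{i\le N/2}\eta_i(Z_{2i-1}-Z_{2i})\Big).$$
The last argument is the mean of one atom from each pair, so it has the law of $\bar Y_{j-1}$. For fixed $Y_j$, revealing the signs gives a martingale in $\Omega$ to which (9) applies. So $|r_j|\le\gamma_j$. ∎

*Proof of Theorem 3.3.* In both parts take $p=C'\ln(kH)$, with $C'$ large enough.

(1) Let $R^2=2k\alpha$. An atom of $x\in T_\alpha$ equals $R\operatorname{sign}(x_i)e_i$ with probability $|x_i|/R$, and $0$ with the remaining probability. It takes at most $2d+1$ values, so $\beta=\ln(2d+1)$ is a capacity.

Take $b=18kH\alpha$ and $\Gamma=CpHR^2\ge b$. By Lemma C.2 and (7), each $\varphi_a$ is $\Gamma$-stable with leak at most $\alpha$. Also $(\beta\Gamma+b)/\alpha\le CkH\ln(kH)\ln(2d)$. Conclude as in the proof of Theorem 3.1.

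(2) Since $f\ge1/k$, the values $\alpha=2^n/k$ with $n\ge0$ suffice. An atom of $x$ equals $e_i$ with probability $x_i$. On $T_\alpha$ this encoding has capacity $\beta=2k\alpha$, with reference measure $\pi$.

Take $R=1$, $b=3H$ and $\Gamma=CpH$. By Lemma C.2 and (7), each $\varphi_a$ is $\Gamma$-stable with leak at most $1/k\le\alpha$. Also $(\beta\Gamma+b)/\alpha\le CkH\ln(kH)$. Slice $n$ fails with probability at most $\exp(-c\varepsilon^2m2^n/(kH))$, and these probabilities sum to at most $\delta$. ∎

## D Lower bounds

In this section $\mathcal P$ is uniform on a finite set.

### D.1 Both terms of Theorem 3.1 are necessary

For $v\in\mathbb R^n$ and $U\subseteq[n]$, write $v(U)=\sum_{i\in U}v_i$. Call $v$ *deficient* if at least $n/4$ of its entries equal $-1$.

**Lemma D.1.** *Let $\eta\le1/3200$ and $n\ge10^6$. If $v$ is deficient and $U$ is a uniformly random subset of $[n]$, then*
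$$\Pr(|v(U)|>\eta n)\ge\rho:=c_0e^{-22\eta^2n}.$$

*Proof.* Let $N\ge n/4$ entries equal $-1$, and condition on the membership in $U$ of all other indices. Then $v(U)$ is a constant minus $B-N/2$, where $B\sim\mathrm{Bin}(N,1/2)$. By symmetry, the probability in question is at least $\Pr(B\ge N/2+2\eta n)$. Apply Lemma E.3, with variance $N/4\ge n/16$. ∎

*Proof of Theorem 3.4.* Let $\eta=16\varepsilon$. Both constructions below have $nk$ losses $f_{ij}$, indexed by $[n]\times[k]$. Write a weighted subset as
$$\hat f_0=\frac1{nk}\sum_{i,j}(1+v_{ij})f_{ij}.$$
Suppose it uses at most $nk/2$ points. Then at least half of the $v_{ij}$ equal $-1$, so at least $k/3$ of the columns $v_j=(v_{ij})_i$ are deficient. We show that (1) fails.

*The term $\ln k$.* Let $n=\lfloor\ln k/(880\eta^2)\rfloor$, so that $\rho\ge c_0k^{-1/40}$. For $x=(y,z)\in\mathbb R^n\times\mathbb R^k$, define
$$f_{ij}(x)=\tfrac14(y_i+z_j-1)_+^2 .$$
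These losses satisfy (2) with $h=\ell=1$.

By Lemma D.1 and averaging, some $U$ has $|v_j(U)|>\eta n$ for at least $\rho k/3$ columns. At least half of these sums have the same sign. Since $k\ge\varepsilon^{-4}$ and $\varepsilon_0$ is small, $\rho k/6\ge\sqrt k\ln k\ge n$. Choose a set $V$ of $n$ such columns of the same sign.

Let $x=(\mathbf 1_U,\mathbf 1_V)$. Then $f_{ij}(x)=1/4$ on $U\times V$, and all other losses vanish. Hence $n/k\le f(x)\le3n/k$, whereas
$$|\hat f_0(x)-f_0(x)|>\frac{\eta n^2}{4nk}=\frac{4\varepsilon n}k>\varepsilon f(x).$$
So more than $nk/2=\Omega(\varepsilon^{-2}k\ln k)$ points are needed.

*The term $L$.* If $L\le C\ln(1/\varepsilon)$, then $L=O(\ln k)$ and we are done. Otherwise let $n=\lfloor L/(880\eta^2)\rfloor$, so that $\rho\ge c_0e^{-L/40}$.

There are at most $2^{n^2}$ threshold functions on $\{0,1\}^n$. So there are at most $4^{n^2}$ distinct events $\{U:|v(U)|>\eta n\}$. If $v$ is deficient, a family of $\lceil2n^2/\rho\rceil$ independent random sets misses its event with probability at most $e^{-2n^2}$. Hence one such family $\mathcal U$ contains, for every deficient $v$, a set with $|v(U)|>\eta n$. Because $L>C\ln(1/\varepsilon)$, we have $|\mathcal U|\le e^{L/20}$.

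Following the use of nearly orthogonal vectors in [12], choose unit vectors $z_U\in\mathbb R^L$, $U\in\mathcal U$, with pairwise inner products at most $1/2$. Normalized random sign vectors work, since each pair fails with probability at most $e^{-L/8}$. For $x=(x^1,\dots,x^k)\in(\mathbb R^L)^k$, define
$$f_{ij}(x)=\tfrac12\operatorname{dist}(x^j,K_i)^2,\qquad K_i=\{y:\langle y,z_U\rangle\le\tfrac12\text{ for all }U\in\mathcal U\text{ with }i\in U\}.$$
Each loss is convex, has a $1$-Lipschitz gradient, and depends on $L$ coordinates. So (2) holds with $h=1$ and $\ell=L$.

We have $0\in K_i$. If $i\notin U$, then $z_U\in K_i$. If $i\in U$, then the point of $K_i$ nearest to $z_U$ is $z_U/2$.

Take a deficient column $j$ and a set $U\in\mathcal U$ with $|v_j(U)|>\eta n$. Let $x^j=z_U$, and let all other blocks be $0$. Then $f_{ij}(x)=1/8$ for $i\in U$, and all other losses vanish. Hence $1/k\le f(x)\le2/k$, whereas
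$$|\hat f_0(x)-f_0(x)|>\frac\eta{8k}=\frac{2\varepsilon}k\ge\varepsilon f(x).$$
So more than $nk/2=\Omega(\varepsilon^{-2}kL)$ points are needed. The larger of the two constructions proves the theorem. ∎

### D.2 Logistic and sigmoid loss

*Proof of Theorem 3.5.* We use the orthonormal instance of [1] with a shorter query. Let $\theta=100\varepsilon\le1/4$ and $n=2\lfloor k/\theta^2\rfloor$. Let $f_i(x)=g(x_i)$ for $i\in[n]$.

Suppose a weighted subset omits a set $U$ of $n/2$ points, and let $x=\theta\mathbf 1_U$. Then $\hat f_0(x)=\hat f_0(0)$. Both losses are decreasing, with $g(0)\le1$, $|g'(0)|\ge1/4$ and $|g''|\le1$. Thus $f(0)\le1$ and $f(x)\le2$, while
$$f_0(0)-f_0(x)=\tfrac12\big(g(0)-g(\theta)\big)\ge\theta/16>3\varepsilon .$$
So (1) fails at $0$ or at $x$. ∎

### D.3 Impossibility for other Schatten norms

*Proof of Theorem 3.6.* Let $r=2p/(p-1)$. Index the coordinates of $x$ by the subsets $U\subseteq[n]$, and put
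$$f_i(x)=\frac1{2r}\big\|(x_U)_{U\ni i}\big\|_r^2 .$$
For $y\ne0$, differentiation gives
$$0\preceq\nabla^2\|y\|_r^2\preceq2(r-1)\operatorname{diag}\big((|y_U|/\|y\|_r)^{r-2}\big).$$
Since $p(r-2)=r$, the diagonal matrix has Schatten $p$-norm $1$. So the Hessian of $f_i$ has Schatten $p$-norm at most $1$.

Let $U$ be the set of omitted points, and suppose $|U|\ge n/2$. Then $\hat f_0(e_U)=0$, while $f_0(e_U)\ge1/(4r)\ge1/k$. The error at $e_U$ is therefore at least $f(e_U)/2$. ∎

The same query defeats the losses $\sum_{U\ni i}(x_U-\frac12)_+^2$ when $k\ge8$. Their Laplacian is at most $8\|x\|_2^2$. So the bound on the Laplacian in (2) cannot be restricted to a ball.

## E Technical lemmas

**Lemma E.1** (Bousquet [9])**.** *Consider a separable class of functions with values in $[0,b]$ and variances at most $\varsigma^2$. Let $Z$ be the largest absolute deviation between their means and their empirical means on $m$ independent points. For $y>0$, with probability at least $1-e^{-y}$,*
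$$Z\le\mathbb EZ+\sqrt{2y(\varsigma^2+2b\,\mathbb EZ)/m}+by/(3m).$$

**Lemma E.2.** *Let $U\ge0$ be a random variable, $u\ge0$ a number and $p\ge2$. Then*
$$\|U-u\|_p\le2\|U-\mathbb EU\|_p+|\mathbb EU^2-u^2|^{1/2}.$$

*Proof.* We have $0\le\|U\|_2-\mathbb EU\le\|U-\mathbb EU\|_p$ and $\big|\|U\|_2-u\big|\le|\mathbb EU^2-u^2|^{1/2}$. Apply the triangle inequality. ∎

**Lemma E.3** (Feller [13], in the form used in [1])**.** *There is $c_0>0$ with the following property. Let $B$ be a sum of independent $[0,1]$-valued variables with standard deviation $\varsigma\ge200$. For $0\le t\le\varsigma^2/100$,*
$$\Pr(B\ge\mathbb EB+t)\ge c_0e^{-t^2/(3\varsigma^2)}.$$
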